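# The Breakdown Point of Fused Transfer Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fused $\ell_1$ regularizer of TransFusion ties every source model to a common center, which is a coordinatewise median. One would therefore expect it to ignore any minority of unrelated sources. We show that this fails in high dimension under covariate shift, and we determine the exact phase boundary for Gaussian designs. If the covariance eigenvalues vary within a factor $\kappa$ and each source is small, the best tuning tolerates exactly a fraction $1/(1+\sqrt\kappa)$ of unrelated sources. If each source is large, the fraction is $(1+\sqrt\kappa)/(1+3\sqrt\kappa)$. The first number also marks a computational barrier. Exhaustive search is consistent for every fraction below $1/2$. A convex program attains an explicit error curve that diverges at $1/(1+\sqrt\kappa)$, and a low-degree lower bound matches this curve, constant included. We also remove the restriction $n_S\gtrsim K^2s\log p$ from the known rate of the two-step method.

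---

Multi-source transfer learning estimates a sparse target regression with the help of $K$ source samples. He, Sun, Liu and Li (2024a) proposed TransFusion, which fits all sources jointly and penalizes the $\ell_1$ distance from each source parameter to the target parameter. Its rate does not deteriorate when the sources have different covariance matrices.

That guarantee depends on the average distance between the sources and the target, so a single unrelated source can make it vacuous. He et al. suggest reweighting the sources when these distances are known. Weights might seem unnecessary, because the center of an $\ell_1$ fusion is a median. When each source has more observations than features, this intuition is correct whatever the covariances are. In high dimension it has to be reexamined:

> *What fraction of unrelated sources can the fused regularizer absorb, and does covariate shift change that fraction?*

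If the answer is below one half, the loss could be a defect of this penalty or a feature of the problem. This raises a second question:

> *Can any efficient method absorb more?*

We study both questions for an $s$-sparse target in dimension $p$. There are $K$ sources of size $n_S$, of which a fraction $\epsilon$ are unrelated. The covariance eigenvalues lie in $[\ell,L]$, and $\kappa=L/\ell$. Our contributions are:

- **A Sharp Phase Boundary.** An explicit quantity $\Gamma$ separates bounded from unbounded error for the fused program (Theorem 1). Optimizing the tuning gives the two breakdown points in the abstract.

- **A Rate for Many Small Sources.** The two-step method attains the rate of He et al. without their conditions $n_S\gtrsim K^2s\log p$ and $n_T\gtrsim s\log p$. Unrelated sources add only $\epsilon^2(1\wedge s\log p/n_S)$ to the squared error (Theorem 2).

- **A Matching Computational Barrier.** A convex program has asymptotic error at most
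$$b^*(\epsilon)=\frac{\sigma}{\sqrt\ell}\cdot\frac{\epsilon\sqrt\kappa}{\sqrt{(1-\epsilon)^2-\kappa\epsilon^2}}\tag{1}$$
(Theorem 3). Over a polynomial range of sample sizes, any smaller error would solve a testing problem that low-degree polynomials cannot solve (Theorem 4). Without computational limits the error tends to zero (Proposition 1).

**Related Works:** The closest results fall into three groups.

**Fusion penalties.** The $\ell_1$ fusion appears in Gross and Tibshirani (2016) and Ollier and Viallon (2017). He et al. (2024a) analyze it under covariate shift, in the model of Li, Cai and Li (2022), and He et al. (2024b) add adaptive weights. Duan and Wang (2023) show that Euclidean fusion tolerates outlier tasks when each task loss is locally strongly convex. Kim (2026) weakens such eigenvalue conditions. These results give sufficient conditions. We know of no sharp threshold for sources with fewer observations than features.

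**Geometry of $\ell_1$ minimization.** Dwork, McSherry and Talwar (2007) and Karmalkar and Price (2019) find the sharp breakdown point of $\ell_1$ regression with corrupted responses and a single design distribution. Our mechanism is the quotient property of Wojtaszczyk (2010), by which irrelevant features can reproduce any residual. We obtain its sharp constants by Gaussian comparison, in the spirit of Wang, Donhauser and Yang (2022).

**Computational gaps.** Gaps between $s$ and $s^2$ samples are known for mixed and robust sparse regression (Fan et al., 2018; Brennan and Bresler, 2020). The closest work is Arpino and Venkataramanan (2023), who treat isotropic designs and locate the hard case at a symmetric mixture, where first moments cancel. We use this cancellation idea together with the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). What is new is the exact error curve and the threshold that covariate shift creates.

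**Notation:** The symbols $c,C$ and the constants in $\lesssim$ do not depend on the dimensions or sample sizes. For $\mathcal I\subseteq\{1,\dots,K\}$ we write $\langle t_k\rangle_{\mathcal I}=K^{-1}\sum_{k\in\mathcal I}t_k$. We set $\|v\|_\Sigma^2=v^\top\Sigma v$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the model.

## 1 Preliminaries

We observe independent samples
$$y_k=X_k\beta^{(k)}+\xi_k,\qquad k=0,\dots,K.$$
The target, $k=0$, has $n_T\le n_S$ rows. Each source has $n_S$ rows, and $N=Kn_S$.

**Model Shift.** Let $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$. The sources split into an unknown, nonrandom informative set $\mathcal G$ and its complement $\mathcal B$. For $\epsilon\le1/2$, the parameter space $\Theta(s,h,\epsilon)$ is defined by
$$\|\beta^{(0)}\|_0\le s,\qquad \big\langle\|\delta^{(k)}\|_1\big\rangle_{\mathcal G}\le h,\qquad|\mathcal B|\le\epsilon K.$$
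The parameters of the sources in $\mathcal B$ are unrestricted.

**Covariate Shift.** The covariance matrices are unknown and may all differ.

**Assumption 1 (Gaussian designs).** The rows of $X_k$ are i.i.d. $N(0,\Sigma_k)$, where $\ell I\preceq\Sigma_k\preceq LI$ for fixed $0<\ell\le1\le L$. The features are standardized up to sampling accuracy: $|(\Sigma_k)_{jj}-1|\le\sqrt{\log p/n_S}$.

**Assumption 2 (Gaussian errors).** The noise $\xi_k\sim N(0,\sigma_k^2I)$ is independent of the designs, and $\sigma_k\le\sigma$ for a fixed $\sigma>0$.

**Assumption 3 (Growth).** As $p\to\infty$, we have $\log p\ll n_S\le p^{1-c}$, $\;1\ll K\le p^C$ and $s\log p\ll N$.

These assumptions hold throughout. Assumption 1 is narrower than the sub-Gaussian condition of He et al., because we seek exact constants. Assumption 3 allows every source to be too small to estimate $\beta^{(0)}$ by itself.

Three quantities will recur:
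$$\omega=\sqrt{2\log(p/n_S)},\qquad m=\frac{n_S}{\omega^2},\qquad\rho=\frac{s}{Lm}.$$
Here $m$ is the sparsity that basis pursuit can recover from one isotropic source. Thus large $\rho$ means small sources.

## 2 Fused Transfer Learning with Unrelated Sources

### 2.1 Step 1: Co-Training

Let $(\hat\beta,\hat\beta^{(1)},\dots,\hat\beta^{(K)})$ be any minimizer of
$$\frac1K\sum_{k=1}^K\Big\{\frac1{2n_S}\|y_k-X_k\beta_k\|_2^2+\lambda\|\beta_k-\beta\|_1\Big\}+\alpha\lambda\|\beta\|_1,\tag{2}$$
with deterministic tuning parameters $\lambda>0$ and $\alpha\ge0$. This is the TransFusion program with the target sample held back for Step 2. We report the center $\hat\beta$, since a single source can move the average of the $\hat\beta^{(k)}$ arbitrarily far.

Define
$$\Psi=\begin{cases}\sqrt{\rho(\epsilon+\alpha)^2+(1-\rho)(\epsilon-\alpha)_+^2},&\rho\le1,\\ \epsilon+\alpha\sqrt\rho,&\rho>1,\end{cases}\qquad\Gamma=\frac{\max\{\epsilon+\alpha,\ \sqrt\kappa\,\Psi\}}{1-\epsilon}.$$

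**Theorem 1.**

(i) *If $\limsup\Gamma<1$ and $\alpha\sqrt K\to\infty$, then on $\Theta(s,h,\epsilon)$, w.h.p.,*
$$\|\hat\beta-\beta^{(0)}\|_2\lesssim\sigma+\lambda\sqrt m+h.$$
*The constant depends on $1-\limsup\Gamma$.*

(ii) *If $\liminf\Gamma>1$, then for every sequence $M_p$ there are admissible covariances and parameters in $\Theta(s,0,\epsilon)$ for which $\|\hat\beta-\beta^{(0)}\|_2\ge M_p$ with probability tending to one.*

For the usual choice $\lambda\asymp\sigma\sqrt{\log p/n_S}$, and for every smaller $\lambda$, the bound in (i) is $O(\sigma+h)$. We call case (i) *stability* and case (ii) *breakdown*.

**Corollary 1.** *Let*
$$\epsilon^*=\frac1{1+\sqrt\kappa}\quad\text{if }\rho\ge\tfrac12,\qquad\qquad\epsilon^*=\frac{1+\sqrt\kappa}{1+3\sqrt\kappa}\quad\text{if }\rho\to0.$$
*For fixed $\epsilon<\epsilon^*$, some tuning is stable. For fixed $\epsilon>\epsilon^*$, every tuning breaks down.*

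Both values equal $1/2$ when $\kappa=1$. For $\kappa=9$ they are $1/4$ and $2/5$.

**Remark 1 (Tuning).** The weights in Theorem 1 of He et al. (2024a) correspond to $\alpha=1/(8\sqrt K)$. Part (ii) covers this choice. Part (i) requires a slightly heavier penalty on the center.

### 2.2 Step 2: Local Debias

As in He et al., we correct the center on the target sample. Set $\hat\beta_{\rm two}=\hat\beta+\hat\delta$, where
$$\hat\delta\in\operatorname*{argmin}_\delta\ \frac1{2n_T}\|y_0-X_0(\hat\beta+\delta)\|_2^2+\tilde\lambda\|\delta\|_1.$$

**Theorem 2.** *Suppose that $\epsilon\le c$ for a small constant $c$, that $n_T\to\infty$, and that $h\sqrt{\log p/n_T}\le\sigma$. For sufficiently large constants $c_0,c_1$, take*
$$\lambda=c_0\sigma\sqrt{\tfrac{\log p}{n_S}},\qquad\tilde\lambda=c_0\sigma\sqrt{\tfrac{\log p}{n_T}},\qquad\alpha=\tfrac{c_1}{\sqrt K}+\epsilon\,\mathbb 1\{s\log p\le n_S\}.$$
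*Then on $\Theta(s,h,\epsilon)$, w.h.p.,*
$$\|\hat\beta_{\rm two}-\beta^{(0)}\|_2^2\lesssim\sigma^2\frac{s\log p}N+\sigma h\sqrt{\frac{\log p}{n_T}}+\sigma^2\epsilon^2\Big(1\wedge\frac{s\log p}{n_S}\Big).$$
*The same bound, with $n_S$ in place of $n_T$, holds for $\big\langle\|\hat\beta^{(k)}-\beta^{(k)}\|_2\big\rangle_{\mathcal G}^2$.*

The first two terms are the rate in Theorem 2 of He et al. (2024a). The third term is dominated by the first when there are $O(\sqrt K)$ unrelated sources.

**Remark 2 (Scalability with $K$).** When $\epsilon=0$, the last assertion bounds the error of the averaged fit about the averaged parameter. The corresponding bound of He et al. has a factor $1+Kh\sqrt{\log p/n_S}$, which they interpret as a cost of robustness to covariate shift. Under our assumptions and tuning, this factor is absent.

### 2.3 Understanding How Covariate Shift Enters

Source $k$ can offset a displacement $v$ of the center at a cost of $\lambda\|v\|_{(k)}$, where
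$$\|v\|_{(k)}=\min\{\|a\|_1:X_ka=X_kv\}.$$
This seminorm is the weight of that source's vote in direction $v$. If $X_k$ has full column rank, it equals $\|v\|_1$. All votes then have equal weight, whatever the covariances.

When $p\gg n_S$, the source can instead reproduce $X_kv$ with irrelevant features, using $\ell_1$ norm about $\sqrt m\,\|v\|_{\Sigma_k}$. This is the cheaper option when $v$ is spread over many coordinates. In such directions a source votes in proportion to its standard deviation along $v$. The unrelated sources can therefore win once $\epsilon\sqrt L>(1-\epsilon)\sqrt\ell$.

## 3 The Limits of Efficient Methods

We now fix $\epsilon$ and let $h\to0$, which isolates the effect of the unrelated sources. Without computational limits they are harmless. This follows from a median-of-means tournament in the style of Lecué and Lerasle (2020).

**Proposition 1.** *If $\epsilon<1/2$ and $h\to0$, then some estimator satisfies $\|\check\beta-\beta^{(0)}\|_2\to0$ in probability, uniformly on $\Theta(s,h,\epsilon)$.*

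For an efficient method, we keep only the Euclidean part of the cost in Section 2.3. This gives a sourcewise version of the square-root Lasso of Belloni, Chernozhukov and Wang (2011):
$$\tilde\beta\in\operatorname*{argmin}_\beta\ \frac1K\sum_{k=1}^Kr_k(\beta)+\mu\|\beta\|_1,\qquad r_k(\beta)=\frac{\|y_k-X_k\beta\|_2}{\sqrt{n_S}}.\tag{3}$$
It requires no knowledge of $\sigma$, $\epsilon$ or $\kappa$. We extend (1) by setting $b^*(\epsilon)=\infty$ for $\epsilon\ge1/(1+\sqrt\kappa)$.

**Theorem 3.** *If $h\to0$ and $\sqrt{\log p/N}\ll\mu\ll s^{-1/2}$, then on $\Theta(s,h,\epsilon)$, w.h.p.,*
$$\|\tilde\beta-\beta^{(0)}\|_2\le b^*(\epsilon)+o(1).$$

The lower bound is stated in the low-degree framework (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022). We count degree only in the design entries, and allow arbitrary dependence on the responses.

**Theorem 4.** *Suppose $n_S\le s\le\sqrt p$, and fix $0\le b_0<b^*(\epsilon)$. There are explicit distributions $\mathbb P$ and $\mathbb Q$ on data sets with the following two properties.*

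(i) *Any estimator with error at most $b_0$ w.h.p. on $\Theta(s,0,\epsilon)$ yields a test between $\mathbb P$ and $\mathbb Q$ whose error probabilities vanish. The test calls the estimator once and otherwise takes linear time. The estimator may use the target sample.*

(ii) *If $Dn_S\sqrt K\le cs$, then every $f\in L^2(\mathbb Q)$ of degree at most $D$ in the design entries satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\,\frac{Dn_S\sqrt K}{s}\,\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

The barrier therefore applies in the window
$$s\log p\ll N\ll\frac{s^2}{n_SD^2}.$$
For example, take $p=s^2$, $n_S=s^{1/2}$ and $K=s^{3/4}$. Then Proposition 1 gives consistency, while all degrees $o(s^{1/8})$ fail.

**Remark 3 (What is conditional).** Theorem 4 is unconditional. Extending it to all polynomial-time algorithms requires the unproved hypothesis that the low-degree prediction is correct for $(\mathbb P,\mathbb Q)$. Under that hypothesis, $b^*(\epsilon)$ is the exact limiting minimax error in polynomial time in this window. The fused program (2) then has the largest breakdown point of any efficient method. By Theorem 2, its two-step version also has the best efficient order of error, $\sigma\epsilon$, for small $\epsilon$.

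## 4 Conclusion

Bounded covariate shift leaves the rate of fused transfer learning intact, but it lowers the number of unrelated sources that the method survives. We located this threshold exactly. For small sources it coincides with a low-degree barrier, although the statistical threshold remains $1/2$. A reduction from planted clique that preserves the constant, and sharp thresholds for non-Gaussian designs, remain open.

## A Proof of Theorems

Write $n=n_S$. Let $S$ be a set of size $s$ containing the support of $\beta^{(0)}$. Assumption 3 gives $\omega^2\asymp\log p$, $m\to\infty$ and $s=o(mK)$. For $q>0$ define the norm
$$\mathcal N_q(v)=\min_a\big\{\|a\|_1+\sqrt{qm}\,\|v-a\|_2\big\}=\max\big\{z^\top v:\|z\|_\infty\le1,\ \|z\|_2^2\le qm\big\}.$$
It is monotone in each $|v_j|$, and $\mathcal N_L\le\sqrt\kappa\,\mathcal N_\ell$.

The proofs rest on three lemmas, which are proved in Appendix B.

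**Lemma 1.** *Fix $\mathcal I\subseteq\{1,\dots,K\}$ and let $\pi=|\mathcal I|/K$. There is a deterministic sequence $\eta\to0$ such that the following hold w.h.p.*

(a) *For every source $k$, every $r\in\mathbb R^n$ equals $X_ka$ for some $a$ with $\|a\|_1\le(1+\eta)\|r\|_2/\omega$.*

(b) *For all $v\in\mathbb R^p$ and $t\in\mathbb R$, with $R_k=(\|v\|_{\Sigma_k}^2+t^2\sigma_k^2)^{1/2}$,*
$$\Big|\Big\langle\frac{\|X_kv+t\xi_k\|_2}{\sqrt n}-R_k\Big\rangle_{\mathcal I}\Big|\le\eta\langle R_k\rangle_{\mathcal I}+C\sqrt{\frac{\log p}N}\,(\|v\|_1+\sigma|t|).$$

(c) *For all $v$ and $(a_k)$, the quantity $W=\big\langle\|X_k(v-a_k)\|_2/\omega+\|a_k\|_1\big\rangle_{\mathcal I}+C\|v\|_1/\sqrt K$ satisfies*
$$W\ge(1-\eta)\max\Big\{\sqrt{\ell m}\,\big\langle\|v-a_k\|_2\big\rangle_{\mathcal I},\ \pi\,\mathcal N_\ell(v)\Big\}.$$

(d) *Let $z\in[0,1]^p$ be fixed, with $z^\top\Sigma_k^{-1}z\le m$ for all $k\in\mathcal I$. Then $W\ge(1-\eta)\pi z^\top v$ for all $v\ge0$ and all $(a_k)$.*

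(e) *For all $v$, $\ \langle\|v\|_{(k)}\rangle_{\mathcal I}\le(1+\eta)\pi\mathcal N_L(v)+C\|v\|_1/\sqrt K$.*

**Lemma 2.** *For all $v$,*
$$\epsilon\,\mathcal N_L(v)+\alpha\|v_S\|_1-\alpha\|v_{S^c}\|_1\le(1-\epsilon)\Gamma\,\mathcal N_\ell(v).$$

For a solution of (2), set
$$v=\hat\beta-\beta^{(0)},\qquad\Delta_k=\hat\beta^{(k)}-\beta^{(k)},\qquad a_k=v-\Delta_k.$$
The fitted contrast is then $\hat\beta^{(k)}-\hat\beta=\delta^{(k)}-a_k$.

**Lemma 3.** *For every coordinate $j$, $\ (1-2\epsilon-\alpha)|v_j|\le2\big\langle|\Delta_{kj}|+|\delta_j^{(k)}|\big\rangle_{\mathcal G}$.*

Finally, define the profile losses
$$f_k(\beta)=\min_\delta\Big\{\frac{\|y_k-X_k(\beta+\delta)\|_2^2}{2n\lambda}+\|\delta\|_1\Big\}.$$
The center $\hat\beta$ minimizes $F(\beta)=K^{-1}\sum_kf_k(\beta)+\alpha\|\beta\|_1$. Shifting $\delta$ shows that $|f_k(\beta+u)-f_k(\beta)|\le\|u\|_{(k)}\le\|u\|_1$. Hence $F(\hat\beta)\le F(\beta^{(0)})$ implies
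$$\big\langle f_k(\hat\beta)-f_k(\beta^{(0)})\big\rangle_{\mathcal G}\le\big\langle\|v\|_{(k)}\big\rangle_{\mathcal B}+\alpha\|v_S\|_1-\alpha\|v_{S^c}\|_1.\tag{4}$$

### A.1 Proof of Theorem 1

**Part (i).** W.h.p. $\|\xi_k\|_2\le2\sigma\sqrt n$ for all $k$. Lemma 1(a) then gives $f_k(\beta^{(0)})\le\|\delta^{(k)}\|_1+4\sigma\sqrt m$. The inequality $t^2/(2n\lambda)\ge t/\omega-m\lambda/2$ gives
$$f_k(\hat\beta)\ge\|X_k\Delta_k\|_2/\omega+\|a_k\|_1-\|\delta^{(k)}\|_1-2\sigma\sqrt m-m\lambda/2.$$
Put $U=\langle\|X_k\Delta_k\|_2/\omega+\|a_k\|_1\rangle_{\mathcal G}$ and $E=2h+6\sigma\sqrt m+m\lambda/2$. By (4) and Lemma 1(e),
$$U\le(1+\eta)\epsilon\,\mathcal N_L(v)+\alpha\|v_S\|_1-\alpha\|v_{S^c}\|_1+C\|v\|_1/\sqrt K+E.\tag{5}$$

Lemma 2, applied to $v_S$, gives $\alpha\|v_S\|_1\le\mathcal N_\ell(v)$. Since $U\ge0$ and $\alpha\sqrt K\to\infty$, inequality (5) yields $\alpha\|v\|_1\lesssim\mathcal N_\ell(v)+E$. Therefore
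$$\|v\|_1/\sqrt K=o(1)\,(\mathcal N_\ell(v)+E).$$

Now bound the left side of (5) by Lemma 1(c) and the right side by Lemma 2. This gives
$$\big[(1-\epsilon)(1-\Gamma)-o(1)\big]\,\mathcal N_\ell(v)\le2E.$$
Thus $\mathcal N_\ell(v)\lesssim E$, and by (5) also $U+\|v\|_1/\sqrt K\lesssim E$. The other bound in Lemma 1(c) gives $\langle\|\Delta_k\|_2\rangle_{\mathcal G}\lesssim E/\sqrt m$.

Since $1-2\epsilon-\alpha\ge(1-\epsilon)(1-\Gamma)$, Lemma 3 gives $\|v\|_2\lesssim E/\sqrt m+h$, as claimed.

**Part (ii).** Take $S=\{1,\dots,s\}$ and $|\mathcal B|=\lfloor\epsilon K\rfloor$. We first find covariances and a vector $w$ such that, w.h.p.,
$$\mathcal D:=\langle\|w\|_{(k)}\rangle_{\mathcal B}-\langle\|w\|_{(k)}\rangle_{\mathcal G}+\alpha\|w_S\|_1-\alpha\|w_{S^c}\|_1>0.\tag{6}$$
Fix $c'\in(0,1)$ such that eventually $\Gamma\ge1+c'$. In both cases below, we apply Lemma 1(d) to $\mathcal B$ with $a_k$ attaining $\|w\|_{(k)}$.

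*Case 1: $\epsilon+\alpha\ge(1+c')(1-\epsilon)$.* Take every $\Sigma_k=I$ and $w=z=e_1$. Then $\mathcal D\ge\epsilon-(1-\epsilon)+\alpha-o(1)>0$.

*Case 2: otherwise.* Now $\alpha\le2$ and $\sqrt\kappa\,\Psi\ge(1+c')(1-\epsilon)$. Let $M=s\vee\lfloor Lm\rfloor$. Let $z$ equal $1\wedge\sqrt{Lm/M}$ on the first $M$ coordinates and zero elsewhere. Define
$$w_j=\epsilon z_j+\alpha\quad(j\in S),\qquad w_j=(\epsilon z_j-\alpha)_+\quad(j\notin S).\tag{7}$$
Then
$$\|w\|_2^2=Lm\Psi^2+O(1),\qquad \epsilon z^\top w+\alpha\|w_S\|_1-\alpha\|w_{S^c}\|_1=\|w\|_2^2.$$
Choose
$$\Sigma_k=I+(L-1)\frac{zz^\top}{\|z\|_2^2}\quad(k\in\mathcal B),\qquad\Sigma_k=I-(1-\ell)\frac{ww^\top}{\|w\|_2^2}\quad(k\in\mathcal G).$$
The diagonal entries are $1+O(1/m)$, so Assumption 1 holds.

On $\mathcal B$ we have $z^\top\Sigma_k^{-1}z=\|z\|_2^2/L\le m$, so Lemma 1(d) applies. On $\mathcal G$, Lemma 1(a) and chi-square concentration give $\|w\|_{(k)}\le(1+o(1))\sqrt{\ell m}\,\|w\|_2$. Moreover, $\|w\|_1/\sqrt K\le\sqrt{M/K}\,\|w\|_2=o(\sqrt m)\|w\|_2$. Hence
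$$\mathcal D\ge\sqrt{\ell m}\,\|w\|_2\big[\sqrt\kappa\,\Psi-(1-\epsilon)-o(1)\big]>0.$$

Given (6), set $\beta^{(k)}=-Tw_S$ for $k\in\{0\}\cup\mathcal G$, and $\beta^{(k)}=Tw_{S^c}$ for $k\in\mathcal B$. Condition on the designs and the noise. By Lemma 1(a), $\big|f_k(\beta)-\|\beta-\beta^{(k)}\|_{(k)}\big|$ is bounded uniformly in $\beta$ and $T$. Consequently,
$$F(\beta^{(0)})-F(\hat\beta)\ge F(\beta^{(0)})-F(Tw_{S^c})=T\mathcal D+O(1)\qquad(T\to\infty).$$
The function $F$ is $(1+\alpha)$-Lipschitz in $\ell_1$, so the error tends to infinity with $T$. For each $p$, choose $T$ large enough. ∎

### A.2 Proof of Corollary 1

If $\rho\ge1/2$, then $\epsilon\le\Psi\le\epsilon+\alpha\sqrt{1\vee\rho}$ for all $\alpha$. The lower bound gives breakdown when $\sqrt\kappa\,\epsilon>1-\epsilon$. When $\sqrt\kappa\,\epsilon<1-\epsilon$, any choice $K^{-1/2}\ll\alpha\ll(1\vee\rho)^{-1/2}$ is stable. Such a choice exists because $\rho=o(K)$.

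If $\rho\to0$, then $\Psi=(\epsilon-\alpha)_++o(1)$ uniformly over $\alpha\le2$, and larger $\alpha$ always breaks down. The conditions $\alpha<1-2\epsilon$ and $\sqrt\kappa(\epsilon-\alpha)<1-\epsilon$ are compatible exactly when $\sqrt\kappa(3\epsilon-1)<1-\epsilon$. ∎

### A.3 Proof of Theorem 2

**Step 1.** Gaussian tail bounds, applied conditionally on the noise, give w.h.p.
$$\max_{k\ge1}\|X_k^\top\xi_k\|_\infty\le n\lambda/4,\qquad\big\|\langle X_k^\top\xi_k\rangle_{\mathcal G}\big\|_\infty\le n\lambda/\sqrt K.$$
Let $P^2=\langle\|X_k\Delta_k\|_2^2\rangle_{\mathcal G}/n$, $\ A=\langle\|a_k\|_1\rangle_{\mathcal G}$ and $B=\langle\|\Delta_k\|_2\rangle_{\mathcal G}$. In (4), bound $f_k(\beta^{(0)})$ by taking $\delta=\delta^{(k)}$, and expand the squares. This gives
$$\frac{P^2}{2\lambda}+\frac34A+\alpha\|v\|_1\le2h+2\alpha\|v_S\|_1+\langle\|v\|_{(k)}\rangle_{\mathcal B}+\frac{\|v\|_1}{\sqrt K}.$$
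Averaging the identity $v=\Delta_k+a_k$ over $\mathcal G$ gives
$$\|v_S\|_1\le2(\sqrt s\,B+A),\qquad \mathcal N_L(v)\le2(\sqrt{Lm}\,B+A).$$

If $s\log p\le n$, bound the $\mathcal B$ term by $\epsilon\|v\|_1$. Otherwise bound it by Lemma 1(e). In both cases, for large $c_1$ and $\epsilon\le1/16$,
$$\frac{P^2}\lambda+A+\frac{\|v\|_1}{\sqrt K}\lesssim h+\sqrt m\,\vartheta B,\qquad\vartheta=\sqrt{\frac{s\log p}N}+\epsilon\Big(1\wedge\sqrt{\frac{s\log p}n}\Big).$$
Lemma 1(c) gives $B\lesssim P+(A+\|v\|_1/\sqrt K)/\sqrt m$. Since $\lambda\sqrt m\asymp\sigma$, we obtain
$$B\lesssim\sqrt{\lambda h+\sigma\vartheta B}+h/\sqrt m+\vartheta B.$$
For small $c$ the last term is absorbed into the left side. Also $h^2/m\lesssim\lambda h$. Hence $B^2\lesssim\sigma^2\vartheta^2+\lambda h$, which is the last assertion of the theorem.

**Step 2.** By Lemma 3, we can write $v=v'+v''$ with $\|v'\|_1\lesssim h$ and $\|v''\|_2\lesssim B$. Both parts are independent of the target sample. Let $e=\hat\delta+v'$, so that the final error is $e+v''$.

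W.h.p. $\|X_0^\top\xi_0\|_\infty\le n_T\tilde\lambda/2$ and $\|X_0v''\|_2^2\lesssim n_TB^2$. Comparing $\hat\delta$ with $-v'$ in the objective gives
$$\|X_0(e+v'')\|_2^2/n_T+\tilde\lambda\|e\|_1\lesssim Q:=B^2+\tilde\lambda h.$$
Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-cn_T}$, every vector $e$ satisfies
$$\frac{\|X_0e\|_2}{\sqrt{n_T}}\ge\frac14\|e\|_{\Sigma_0}-9\max_j(\Sigma_0)_{jj}^{1/2}\sqrt{\frac{\log p}{n_T}}\,\|e\|_1.$$
Thus $\|e\|_2\lesssim\sqrt Q+Q/\sigma\lesssim\sqrt Q$, because $Q\lesssim\sigma^2$. ∎

### A.4 Proof of Proposition 1

Let $\check\beta$ minimize $\sup_{\beta'}\operatorname{med}_k\{r_k(\beta)-r_k(\beta')\}$ to within $1/p$, where $\beta$ and $\beta'$ range over $s$-sparse vectors. Fix a small $\tau>0$ with $\epsilon+3\tau<1/2$.

Consider a fixed unit vector $(u,t)$. The probability that $\|X_ku+t\xi_k\|_2/\sqrt n$ differs from $(\|u\|_{\Sigma_k}^2+t^2\sigma_k^2)^{1/2}$ by more than $\tau/2$ is at most $2e^{-c\tau^2n}$. The probability that this happens for at least $\tau K$ sources is at most $4^Ke^{-c\tau^3N}$.

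The unit vectors with $\|u\|_0\le2s$ have a $p^{-1}$-net of size $e^{Cs\log p}$. Also, w.h.p. every matrix $[X_k,\xi_k]$ has operator norm $O(\sqrt p)$. So w.h.p., for every such vector, at most $\tau K$ sources deviate by more than $\tau$. Since $h\to0$, at most $\tau K$ informative sources have $\|X_k\delta^{(k)}\|_2>\tau\sqrt n$.

Put $\phi(t)=\sqrt{\sigma^2+\ell t^2}-\sigma$. For every $2s$-sparse $u$, a strict majority of the sources therefore satisfy
$$r_k(\beta^{(0)}+u)-r_k(\beta^{(0)})\ge\phi(\|u\|_2)-\tau(4+\|u\|_2).$$
Compare the criterion at $\check\beta$ and at $\beta^{(0)}$. The error $d=\|\check\beta-\beta^{(0)}\|_2$ satisfies
$$\phi(d)-\tau(4+d)\le\sup_{t\ge0}\{\tau(4+t)-\phi(t)\}+1/p.$$
The function $\phi$ is positive away from zero and grows linearly. Letting $\tau\downarrow0$ proves the claim. ∎

### A.5 Proof of Theorem 3

We may assume $b^*=b^*(\epsilon)<\infty$. The function
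$$\chi(t)=\frac{(1-\epsilon)\ell t}{\sqrt{\sigma^2+\ell t^2}}-\epsilon\sqrt L$$
is strictly increasing and vanishes at $b^*$. Fix $b^*<t_1<t_2$, and suppose that the error is at least $t_2$. Let $u$ be its unit direction. By convexity, the objective (3) is no larger at $\beta^{(0)}+t_2u$ than at $\beta^{(0)}+t_1u$.

On $[t_1,t_2]$, the derivative of $(\sigma_k^2+t^2\|u\|_{\Sigma_k}^2)^{1/2}$ is at least $\ell t_1/\sqrt{\sigma^2+\ell t_1^2}$. The informative contrasts change the objective by at most $\langle\|X_k\delta^{(k)}\|_2\rangle_{\mathcal G}/\sqrt n=o(1)$. For $k\in\mathcal B$, the loss $r_k$ falls by at most $(t_2-t_1)\|X_ku\|_2/\sqrt n$.

Apply Lemma 1(b) to $\mathcal G$ and to $\mathcal B$. Between $t_1$ and $t_2$ the objective increases by at least
$$(t_2-t_1)\big[\chi(t_1)+\mu\|u\|_1-2\mu\sqrt s\big]-O\Big(\sqrt{\tfrac{\log p}{N}}\Big)\|u\|_1-o(1).$$
The conditions on $\mu$ make this positive, which is a contradiction. Since $t_2>b^*$ was arbitrary, the theorem follows. ∎

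### A.6 Proof of Theorem 4

**Construction.** Choose $b$ and $\epsilon'<\epsilon$ such that $b_0<b<b^*(\epsilon')<\infty$. Set
$$\nu^2=\sigma^2+\ell b^2,\qquad b'=\frac{(1-\epsilon')\ell b}{\epsilon'L}.$$
By (1), $\nu^2-Lb'^2=\sigma^2\{1-b^2/b^*(\epsilon')^2\}$, which lies in $(0,\sigma^2)$.

A data set consists of $K$ sources with $n$ rows each and a target with $2n$ rows. Under $\mathbb Q$, all design entries are $N(0,1)$, all responses are $N(0,\nu^2)$, and everything is independent.

Under $\mathbb P$, draw $u$ uniformly among the $s$-sparse vectors with nonzero entries $\pm s^{-1/2}$. Each source is unrelated with probability $\epsilon'$, independently of everything else. The tasks are generated as follows.

| Task | Covariance | Parameter | Noise variance |
|---|---|---|---|
| Target or informative | $I-(1-\ell)uu^\top$ | $bu$ | $\sigma^2$ |
| Unrelated | $I+(L-1)uu^\top$ | $-b'u$ | $\nu^2-Lb'^2$ |

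Assumptions 1 and 2 hold because $s\ge n$. The parameters lie in $\Theta(s,0,\epsilon)$ with probability tending to one.

**Part (i).** Run the estimator on the sources and $n_T$ target rows. Let $\hat u$ be its normalized output, with $\hat u=0$ if the output is zero. On $n$ unused target rows, compute $n^{-1}y^\top X\hat u$.

Under $\mathbb Q$ this statistic tends to zero in probability. Under $\mathbb P$ it equals $\ell b\,u^\top\hat u+o_P(1)$. An error of at most $b_0$ forces $b\,u^\top\hat u\ge\sqrt{b^2-b_0^2}$. Thresholding at $\frac\ell2\sqrt{b^2-b_0^2}$ gives the test.

**Part (ii).** The collection $y$ of all responses has the same law under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$ it is independent of $u$ and of the source types.

Let $H_{\mathbf a}$ denote the orthonormal Hermite polynomials. Expand $f=\sum_{\mathbf a}f_{\mathbf a}(y)H_{\mathbf a}(X)$. By the Cauchy–Schwarz inequality,
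$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le V\operatorname{Var}_{\mathbb Q}f,\qquad V=\sum_{1\le|\mathbf a|\le D}\mathbb E\big(\mathbb E_{\mathbb P}[H_{\mathbf a}(X)\mid y]\big)^2.$$

Under $\mathbb P$, a design row is $x=(I-uu^\top)g+\zeta u$, where $g$ is an independent standard Gaussian vector. The joint law of the scores $\zeta$ and the responses does not depend on $u$. Compare coefficients of $t$ in
$$\mathbb E_g\,e^{t^\top x-\|t\|_2^2/2}=e^{\zeta t^\top u-(t^\top u)^2/2}.$$
For a single row, this gives
$$\mathbb E_gH_{\mathbf a}(x)=\sqrt{|\mathbf a|!/\mathbf a!}\;u^{\mathbf a}H_{|\mathbf a|}(\zeta).$$
Let $u'$ be an independent copy of $u$. The multinomial theorem yields
$$V=\sum_{d=1}^Dc_d\,\mathbb E(u^\top u')^d,\qquad c_d=\sum_{|\mathbf i|=d}\mathbb E\big(\mathbb E[H_{\mathbf i}(\zeta)\mid y]\big)^2,$$
where $\mathbf i$ has one entry for each row.

By independence across tasks, $\sum_dc_dt^d=\Phi_0(t)\Phi(t)^K$. Here $\Phi_0$ and $\Phi$ are the corresponding series for the target and for one source. The series $\Phi$ has no linear term, because within a source
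$$\mathbb E[\zeta_i\mid y]=\{(1-\epsilon')\ell b-\epsilon'Lb'\}\,y_i/\nu^2=0.$$

Given its type, a task has i.i.d. centered Gaussian scores with variance at most $L$. Mehler's formula states that
$$\sum_it^iH_i(\zeta)^2=(1-t^2)^{-1/2}e^{t\zeta^2/(1+t)}.$$
At $t=1/(4L)$ its expectation is at most $2$. Hence $\mathbb EH_i(\zeta)^2\le(8L)^i$ for all $i\ge0$. By Jensen's inequality, the $j$th coefficients of $\Phi$ and $\Phi_0$ are at most $(8Ln)^j$ and $(16Ln)^j$, respectively.

At $t=(8Ln\sqrt K)^{-1}$, with $K\ge16$, we get $\Phi(t)\le1+2/K$ and $\Phi_0(t)\le2$. Therefore
$$c_d\le2e^2(8Ln\sqrt K)^d.$$

The odd moments of $u^\top u'$ vanish. Also $|u^\top u'|\le J/s$, where $J$ is the overlap of the two supports. The hypergeometric moment generating function is at most the binomial one, so $\mathbb Ee^J\le e^{(e-1)s^2/p}\le6$. Thus $\mathbb EJ^d\le6\,d!\le6D^d$ for $d\le D$. It follows that
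$$V\le12e^2\sum_{d\ge2}\Big(\frac{8LDn\sqrt K}s\Big)^d\lesssim\Big(\frac{Dn\sqrt K}s\Big)^2.\qquad∎$$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

**Gaussian comparison.** Let the matrices $G_k$, the vectors $g_k,\tilde g_k$ and the scalars $\gamma_k$ be independent and standard Gaussian. On a product of compact index sets, define
$$Z(w,u)=\sum_k\big(u_k^\top G_kw_k+\gamma_k\|u_k\|_2\|w_k\|_2\big),$$
$$Y(w,u)=\sum_k\big(\|w_k\|_2\,\tilde g_k^\top u_k+\|u_k\|_2\,g_k^\top w_k\big).$$
The covariance of $Z$ minus that of $Y$ equals
$$\sum_k\big(\|w_k\|_2\|w_k'\|_2-w_k^\top w_k'\big)\big(\|u_k\|_2\|u_k'\|_2-u_k^\top u_k'\big).$$
This is nonnegative, and it vanishes if $w=w'$ or $u=u'$. The comparison theorem of Gordon (1985) therefore gives, for every continuous deterministic $\psi$,
$$\Pr\{\min\max(Z-\psi)\ge0\}\ge\Pr\{\min\max(Y-\psi)\ge0\},$$
whichever of $w$ and $u$ is the minimizing variable. Slepian's inequality gives the same comparison for the events $\{\max(\cdot-\psi)\le0\}$. Blockwise comparisons of this kind also appear in Akhtiamov et al. (2024).

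W.h.p., all $|\gamma_k|$ and all $\big|\|\tilde g_k\|_2-\sqrt n\big|$ are $O(\sqrt{\log p})$. Maximizing over unit vectors $u_k$ gives the following rule, with $\eta_0=C\sqrt{\log p/n}$. A deterministic lower or upper bound holds uniformly, w.h.p., for $\sum_k\|G_kw_k\|_2$ whenever it does so for
$$\sum_k\big\{(1\mp\eta_0)\sqrt n\,\|w_k\|_2+g_k^\top w_k\big\}.\tag{8}$$
All bounds below are positively homogeneous, so we may restrict the indices to compact sets.

**Part (a).** Fix $\eta>0$ and put $t=\omega/(1+\eta)$. By duality, it suffices to show that $\|X_k^\top u\|_\infty\ge t$ for every unit vector $u$.

For $g\sim N(0,\Sigma_k)$, let
$$d(g)=\operatorname{dist}(g,[-t,t]^p)=\max_{\|x\|_2\le1}\big(g^\top x-t\|x\|_1\big).$$
Then
$$\mathbb Ed(g)^2\ge\sum_j\Pr(|g_j|\ge t+1)=p\,(n/p)^{(1+o(1))/(1+\eta)^2}\gg n.$$
The function $d$ is $\sqrt L$-Lipschitz in a standard Gaussian vector. Hence $d(g)\ge4\sqrt{Ln}$ and $\|\tilde g\|_2\le2\sqrt n$, except with probability $Ce^{-cn}$.

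Apply the comparison to one block, with $w=\Sigma_k^{1/2}x$, minimizing over unit $u$ and maximizing over $\|x\|_2\le1$. It shows that every unit $u$ admits such an $x$ with
$$u^\top X_kx+\gamma\|x\|_{\Sigma_k}-t\|x\|_1\ge2\sqrt{Ln}.$$
On the event $\gamma\le\sqrt n$, this forces $\|X_k^\top u\|_\infty>t$. Take a union bound over $k$, and let $\eta$ decrease to zero slowly.

**Part (b).** Use (8) with $w_k=(\Sigma_k^{1/2}v,\ t\sigma_k)$. A coordinatewise Gaussian tail bound gives
$$\Big|\sum_{k\in\mathcal I}g_k^\top w_k\Big|\le C\sqrt{K\log p}\,(\|v\|_1+\sigma|t|).$$
Dividing by $K\sqrt n$ proves the claim.

**Parts (c) and (d).** Use (8) with $w_k=\Sigma_k^{1/2}(v-a_k)$. Let $\omega_+=\omega(1+\sqrt{\log p/n})^{1/2}$. Since $\omega_+\ge\omega$, it suffices to prove the bounds with $\omega_+$ in place of $\omega$.

Write $\Sigma_k^{1/2}g_k=\omega_+\bar g_k+g_k''$, where $\bar g_k$ is $\Sigma_k^{1/2}g_k/\omega_+$ clipped to $[-1,1]^p$. We have $\mathbb E\|g_k''\|_2^2\lesssim pe^{-\omega^2/2}/\omega^3=o(n)$. Each $\bar g_{kj}$ is an odd, $\omega^{-1}$-Lipschitz function of a standard normal variable. Gaussian concentration therefore gives, w.h.p.,
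$$\max_k\|g_k''\|_2=o(\sqrt n),\qquad\big\|\langle\bar g_k\rangle_{\mathcal I}\big\|_\infty\le\frac C{\sqrt K},\qquad\max_j\big\langle|\bar g_{kj}|\big\rangle_{\mathcal I}\le\frac\pi\omega+\frac C{\sqrt K}.\tag{9}$$

Divide the $k$th term of (8) by $\omega_+$ and add $\|a_k\|_1$. The result is at least
$$(1-o(1))\sqrt m\,\|v-a_k\|_{\Sigma_k}+\sum_j(1-|\bar g_{kj}|)\,|a_{kj}|+\bar g_k^\top v.\tag{10}$$
Dropping the middle term and averaging proves the first bound in (c).

Next, take $z$ with $\|z\|_\infty\le1$ and $z_jv_j\ge0$ for all $j$. Put $z_j^{(k)}=(1-|\bar g_{kj}|)z_j$, and suppose that
$$\|z^{(k)}\|_{\Sigma_k^{-1}}\le(1+o(1))\sqrt m\qquad\text{for all }k\in\mathcal I.\tag{11}$$
The first two terms of (10) are then at least
$$(1-o(1))\big\{|z^{(k)\top}(v-a_k)|+|z^{(k)\top}a_k|\big\}\ge(1-o(1))\,z^{(k)\top}v.$$
By (9), the average of (10) is at least $(1-o(1))\pi z^\top v-C\|v\|_1/\sqrt K$.

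For (c), let $z$ attain $\mathcal N_\ell(v)$. Condition (11) holds because $\|z^{(k)}\|_2\le\|z\|_2\le\sqrt{\ell m}$.

For (d), the vector $z$ is fixed and $\|z\|_2\le\sqrt{Lm}$. Gaussian concentration gives
$$\max_k\|z-z^{(k)}\|_2\lesssim\big(\|z\|_2+\sqrt{\log p}\big)/\omega=o(\sqrt m),$$
so (11) holds again.

**Part (e).** Let $a$ attain $\mathcal N_L(v)$. We may take each $a_j$ between $0$ and $v_j$, so that $\|v-a\|_1\le\|v\|_1$. By (a),
$$\|v\|_{(k)}\le\|a\|_1+(1+\eta)\|X_k(v-a)\|_2/\omega.$$
Average over $\mathcal I$, apply (b) with $t=0$, and enlarge $\eta$. ∎

### B.2 Proof of Lemma 2

By symmetry we may assume $v\ge0$. Let $z\ge0$ attain $\mathcal N_L(v)$, and define $w$ from $z$ by (7). The left side of the lemma is at most $w^\top v$, and $\|w\|_\infty\le\epsilon+\alpha$.

Let $t=\|z_S\|_2$, so that $t\le\sqrt s\wedge\sqrt{Lm}$. Since $(\epsilon z_j-\alpha)_+\le(\epsilon-\alpha)_+z_j$,
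$$\|w\|_2^2\le(\epsilon t+\alpha\sqrt s)^2+(\epsilon-\alpha)_+^2(Lm-t^2).$$
The right side is nondecreasing in $t$. At $t=\sqrt s\wedge\sqrt{Lm}$ it equals $Lm\Psi^2=\ell m\,\kappa\Psi^2$. Thus $w$ lies in $(1-\epsilon)\Gamma$ times the dual unit ball of $\mathcal N_\ell$, which proves the lemma. ∎

### B.3 Proof of Lemma 3

With the $\hat\beta^{(k)}$ held fixed, $\hat\beta_j$ minimizes $t\mapsto K^{-1}\sum_k|\hat\beta_j^{(k)}-t|+\alpha|t|$. Suppose $v_j>0$. Decreasing $t$ from $\hat\beta_j$ cannot lower this function. Hence at least $(1-\alpha)K/2$ sources have $\hat\beta_j^{(k)}\ge\hat\beta_j$.

At least $(1-\alpha-2\epsilon)K/2$ of these sources lie in $\mathcal G$, and each of them satisfies $\Delta_{kj}+\delta_j^{(k)}\ge v_j$. Summing over them proves the claim. The case $v_j<0$ is symmetric. ∎
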